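# A Short Proof of Convergence for Gibbs Sampling in Dirichlet Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the convergence theorems of Escobar and West (1995) for Dirichlet mixtures of normal distributions with conjugate base measure and proper priors. For any data set, and from almost every starting value under the posterior, both of their Gibbs samplers converge to the posterior in total variation. The proof rests on two observations. Deleting one sum from the transition kernel leaves the posterior times a positive function. Convergence then follows by integrating a single nonnegative function in two ways. No coupling, small set, recurrence property or ergodic theorem is used. A further short argument recovers the strong consistency of the Monte Carlo density estimates, from the same starting values.

*Keywords:* Dirichlet process; Gibbs sampler; Normal mixtures; Pólya urn; Total variation convergence

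## 1. INTRODUCTION

Posterior simulation for Dirichlet process mixtures is often carried out by redrawing the parameter of each observation in turn, given all the others. Escobar and West (1995) develop this method for normal components with unknown means and variances. Their main result, Theorems 1 and 2 of that paper, is that the simulated values converge in distribution to the posterior, in total variation norm, from almost every starting value. They argue that the chain is irreducible and aperiodic and then appeal to Tierney (1994), so that the convergence itself comes from the general theory in Nummelin (1984). Their Theorems 3 to 5, on density estimates, draw also on the theory of Harris recurrence in Meyn and Tweedie (1993).

Shorter routes through the general theory have since been found. Roberts and Rosenthal (2004) use small sets and coupling. Asmussen and Glynn (2011) obtain Harris recurrence from the ergodic theorem for chains with a transition density; the present samplers have none, since they can retain components of the starting value. The closest works are those of Kulik and Scheutzow (2015) and Forré (2026). The first proves convergence from almost every point when the transition probabilities are eventually non-singular. It constructs a measurable maximal coupling, and establishes recurrence by martingale convergence and Birkhoff's theorem. The second avoids coupling and recurrence and, as we do, exploits domination of the target by the transition probabilities. It uses jointly measurable minorant densities to obtain a uniform overlap bound for laws with bounded density, turns this bound into a contraction by renormalising, and removes the boundedness by truncation.

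Those results cover more chains than we need. Here the posterior is absolutely continuous with respect to the law of a *single* iteration, whatever the starting value. Under this condition we show that it is enough to examine one step from one suitably chosen point, and none of the constructions just listed is required. The resulting statement, Lemma 1, is known: on the state spaces used here it is a special case of Theorem 2 of Kulik and Scheutzow (2015). Our contribution is its proof, which we have not seen elsewhere, together with a direct check of its hypothesis for the mixture model. The monotonicity of the total variation distance, from which the proof starts, is classical and also underlies the zero–two laws of Derriennic (1976).

Section 2 sets out the model. Section 3 describes the algorithms and states the five theorems, numbered as in Escobar and West (1995). Section 4 comments on the scope of the argument. Complete proofs are in the appendix.

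## 2. THE MIXTURE MODEL AND ITS POSTERIOR

Observations $Y_i\sim N(\mu_i,V_i)$ are independent given the parameters $\pi_i=(\mu_i,V_i)\in\Re\times\Re^+$. The data $D_n=\{y_1,\ldots,y_n\}$ are arbitrary real numbers, with ties allowed. Write $\pi=(\pi_1,\ldots,\pi_n)$, let $\phi(y;\mu,V)$ be the normal density, and put $f_i(\mu,V)=\phi(y_i;\mu,V)$.

The $\pi_i$ are a sample from a Dirichlet process with precision $\alpha>0$ and base distribution $G_0$. Under $G_0$, $V^{-1}$ is gamma with shape $s/2>0$ and rate $S/2>0$, and $(\mu|V)\sim N(m,\tau V)$. We abbreviate $h=(m,\tau)$. Equivalently (Blackwell and MacQueen 1973), given $h$ the $\pi_i$ are exchangeable, each has law $G_0$, and

$$(\pi_i\,|\,\pi_1,\ldots,\pi_{i-1},h)\ \sim\ \frac{\alpha G_0+\sum_{j<i}\delta_{\pi_j}}{\alpha+i-1}.\tag{1}$$

Since $0<f_i(\pi_i)\le V_i^{-1/2}$, the inequality of arithmetic and geometric means bounds the marginal likelihood:

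$$0<p(D_n|h)=E\Big\{\prod_{i=1}^n f_i(\pi_i)\,\Big|\,h\Big\}\le E\Big\{\frac1n\sum_{i=1}^n V_i^{-n/2}\,\Big|\,h\Big\}=b_n.\tag{2}$$

Here $b_n$ is a moment of a gamma distribution, so it is finite and free of $h$. By Bayes' theorem, the posterior of $\pi$ given $h$ is

$$P_h(d\pi)=C_h\prod_{i=1}^n f_i(\pi_i)\Big(\alpha G_0+\sum_{j<i}\delta_{\pi_j}\Big)(d\pi_i),\tag{3}$$

with $0<C_h<\infty$. In such products the coordinates are generated in the order $i=1,\ldots,n$.

When $h$ is unknown, $m$ and $\tau$ have independent proper priors, $p(m)$ normal and $p(\tau)$ inverse gamma. The joint posterior is then

$$P(d\pi,dh)=P_h(d\pi)\,p(h|D_n)\,dh,\qquad p(h|D_n)=\frac{p(m)\,p(\tau)\,p(D_n|h)}{p(D_n)}.\tag{4}$$

By (1), the pattern of ties in $\pi$ has a prior law free of $h$. Given that pattern, the $k$ distinct values $(\mu_j^*,V_j^*)$ are independent draws from $G_0$. Hence there is a $\sigma$-finite measure $\lambda$, free of $h$, such that $P$ has density

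$$p(\pi,m,\tau|D_n)=\frac{p(m)\,p(\tau)}{p(D_n)}\prod_{j=1}^k\phi(\mu_j^*;m,\tau V_j^*)\prod_{i=1}^n f_i(\pi_i)\tag{5}$$

with respect to $\lambda(d\pi)\,dm\,d\tau$. Normalising (5) in $m$ gives a normal density $p(m|\pi,\tau)$, and normalising it in $\tau$ gives an inverse gamma density $p(\tau|\pi,m)$. Both are strictly positive, on $\Re$ and $\Re^+$ respectively.

## 3. COMPUTATIONS AND CONVERGENCE

Let $\pi^{(i)}$ consist of the $\pi_j$ with $j\ne i$. Exchangeability, (1) and Bayes' theorem give the conditional posterior

$$P_h(d\pi_i\,|\,\pi^{(i)})=Z_i^{-1}f_i(\pi_i)\Big(\alpha G_0+\sum_{j\ne i}\delta_{\pi_j}\Big)(d\pi_i),\tag{6}$$

where $Z_i=\alpha\int f_i\,dG_0+\sum_{j\ne i}f_i(\pi_j)$ is positive and finite. This is equation (7) of Escobar and West (1995). Their first sampler holds $h$ fixed.

**Algorithm I.** In each iteration, redraw $\pi_1,\ldots,\pi_n$ in turn from (6), always conditioning on the latest values.

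Let $Q_h$ be its transition kernel, $Q_h^r$ the $r$-step kernel, and $\|\cdot\|$ the total variation norm.

**Theorem 1.** *For every $h$, and for $P_h$-almost every starting value $\pi(0)$,*
$$\lim_{r\to\infty}\|Q_h^r(\pi(0),\cdot)-P_h\|=0.$$

The second sampler also updates the hyperparameters.

**Algorithm II.** In each iteration, redraw $m$ from $p(m|\pi,\tau)$ and $\tau$ from $p(\tau|\pi,m)$, in either fixed order. Then perform one iteration of Algorithm I with the new $h$.

Let $Q_{II}$ be its kernel, and $(\pi(r),m(r),\tau(r))$ its state after $r$ iterations.

**Theorem 2.** *For $P$-almost every starting value $x=(\pi(0),m(0),\tau(0))$,*
$$\lim_{r\to\infty}\|Q_{II}^r(x,\cdot)-P\|=0.$$

Densities are estimated by averaging conditional densities over the output. For a future observation the conditional density is

$$p(y|\pi,m,\tau)=\frac1{\alpha+n}\Big\{\alpha\int\phi(y;\mu,V)\,G_0(d\mu,dV)+\sum_{i=1}^n\phi(y;\mu_i,V_i)\Big\}.\tag{7}$$

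Let $H$ be the set of starting values for which the limit in Theorem 2 holds, so that $P(H)=1$. This one set serves for all evaluation points in the next three theorems. In each of them $N\to\infty$, and the limit is finite.

**Theorem 3.** *If Algorithm II starts in $H$, then for each $y_0\in\Re$,*
$$N^{-1}\sum_{r=1}^N p(y_0|\pi(r),m(r),\tau(r))\longrightarrow p(y_0|D_n)\quad\text{a.s.}$$

**Theorem 4.** *If Algorithm II starts in $H$, then for each $\tau_0>0$,*
$$N^{-1}\sum_{r=1}^N p(\tau_0|\pi(r),m(r))\longrightarrow p(\tau_0|D_n)\quad\text{a.s.}$$

**Theorem 5.** *If Algorithm II starts in $H$, then for each $m_0\in\Re$,*
$$N^{-1}\sum_{r=1}^N p(m_0|\pi(r),\tau(r))\longrightarrow p(m_0|D_n)\quad\text{a.s.}$$

If one or both of $m$ and $\tau$ are held fixed, the same proofs give the corresponding results for the quantities that remain. In particular, Theorem 3 holds for Algorithm I.

## 4. FURTHER COMMENTS

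The proof of Theorem 1 uses nothing about the normal model except that $P_h$ is proper and that the $Z_i$ are positive and finite. In particular, it needs no upper bound on the likelihood, and so the weights in (6) may come arbitrarily close to one.

This matters because a uniform minorization, which would give an immediate proof by Doeblin's argument, is not available in general. Petrone, Roberts and Rosenthal (1998) prove uniform ergodicity for a class of Dirichlet mixture samplers, but Algorithm I can fail to have that property. Take $n=2$ and $y_1=y_2$, and start at the point $x$ with $\pi_1=\pi_2=(y_1,v)$. By (6), an update leaves $x$ with probability $O(v^{1/2})$. For each fixed $r$, therefore, $Q_h^r(x,\{x\})\to1$ as $v\to0$, although $P_h(\{x\})=0$. Like the original theorems, ours give no rate of convergence.

## APPENDIX: PROOFS OF CONVERGENCE

In the two lemmas, $Q$ is a Markov kernel on a space with a countably generated $\sigma$-field, such as the Borel sets of our state spaces, and $P$ is a probability measure invariant for $Q$. We write $Qg(x)=\int g(u)\,Q(x,du)$, and $\ll$ for absolute continuity.

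**Lemma 1.** *If $P\ll Q(x,\cdot)$ for every $x$, then $\|Q^r(u,\cdot)-P\|\to0$ for $P$-almost every $u$.*

**Proof.** Let
$$d_r(u)=\sup_B\{Q^r(u,B)-P(B)\}=\tfrac12\|Q^r(u,\cdot)-P\|.$$
The supremum is attained, by the Hahn decomposition. It is unchanged when $B$ is restricted to a countable generating algebra, so $d_r$ is measurable. Since
$$Q^{r+1}(u,B)-P(B)=\int Q(v,B)\,\{Q^r(u,dv)-P(dv)\}\le d_r(u),$$
the functions $d_r$ decrease to a limit $d\ge0$. We must show that $\int d\,dP=0$.

The bounded functions $Qd$ and $d$ have the same $P$-integral, so there is a point $x$ with $Qd(x)\le d(x)$. Let $B_r$ attain the supremum defining $d_{r+1}(x)$, and put
$$g_r(u)=d_r(u)-\{Q^r(u,B_r)-P(B_r)\},\qquad 0\le g_r\le2.$$
Integrate $g_r$ in two ways. By the choice of $B_r$, and by invariance, respectively,

$$\int g_r(u)\,Q(x,du)=Qd_r(x)-d_{r+1}(x),\qquad\quad \int g_r\,dP=\int d_r\,dP.\tag{8}$$

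The first integral is nonnegative and tends to $Qd(x)-d(x)\le0$, so it tends to zero. A subsequence of the $g_r$ therefore tends to zero almost everywhere under $Q(x,\cdot)$, and hence under $P$. Along this subsequence the second integral tends to zero, by bounded convergence. Thus $\int d\,dP=0$. $\diamondsuit$

**Proof of Theorems 1 and 2.** Each step of either algorithm redraws one coordinate from its conditional posterior given the rest, and so preserves the posterior. It remains to check the absolute continuity required by Lemma 1.

For Algorithm I, multiplying the $n$ steps (6) gives
$$Q_h(\pi,d\pi')=\prod_{i=1}^n Z_i^{-1}f_i(\pi_i')\Big(\alpha G_0+\sum_{j<i}\delta_{\pi_j'}+\sum_{j>i}\delta_{\pi_j}\Big)(d\pi_i'),$$
where each $Z_i$ is a positive finite function of $(\pi,\pi')$. Delete the sums over $j>i$ and compare with (3):

$$Q_h(\pi,d\pi')\ \ge\ \frac{P_h(d\pi')}{C_h\,Z_1\cdots Z_n}.\tag{9}$$

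Hence $P_h\ll Q_h(\pi,\cdot)$ for every $\pi$ and $h$, and Theorem 1 follows.

For Algorithm II, start at any $x=(\pi,h)$. The new value $h'$ has a Lebesgue density $\rho_x(h')$, the product of a normal and an inverse gamma density, which is positive throughout $\Re\times\Re^+$. For a measurable set $B$ with sections $B_{h'}=\{\pi':(\pi',h')\in B\}$,
$$Q_{II}(x,B)=\int Q_{h'}(\pi,B_{h'})\,\rho_x(h')\,dh'.$$
If this is zero, then (9) gives $P_{h'}(B_{h'})=0$ for Lebesgue-almost every $h'$, and so $P(B)=0$ by (4). Hence $P\ll Q_{II}(x,\cdot)$, and Theorem 2 follows. $\diamondsuit$

This completes the proof of the main result. For the density estimates we need the following standard consequence of total variation convergence, which we prove so that no ergodic theorem has to be quoted. The second half of the proof is the maximal argument of Garsia (1965), in the form used by Katok and Hasselblatt (1995, Sec. 4.1).

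**Lemma 2.** *Suppose that $H=\{x:\|Q^r(x,\cdot)-P\|\to0\}$ has $P(H)=1$, and let $g$ be real-valued and $P$-integrable. Then the chain $X_0,X_1,\ldots$ with kernel $Q$, started at any $x\in H$, satisfies $N^{-1}\sum_{r=1}^N g(X_r)\to\int g\,dP$ almost surely.*

**Proof.** Let $\Pr_x$ be the law of the chain started at $x$, and $\Pr$ its stationary law. Call an event $F$ invariant if deleting the first term of a path does not affect membership of $F$. For such $F$, the function $e(x)=\Pr_x(F)$ satisfies $e=Q^re$ for all $r$. Letting $r\to\infty$ gives $e(x)=\int e\,dP=\Pr(F)$ for $x\in H$. The asserted convergence is an invariant event, so it suffices to prove it under $\Pr$. Moreover, $\Pr(F|X_0,\ldots,X_r)=e(X_r)=\Pr(F)$ almost surely, for every $r$. Thus $F$ is independent of the whole path, hence of itself, and $\Pr(F)$ is $0$ or $1$.

Fix $c>\int g\,dP$ and set $\xi_r=g(X_r)-c$. Let $M_N=\max_{1\le l\le N}(\xi_1+\cdots+\xi_l)$, and let $M_N'$ be the same maximum formed from $\xi_2,\xi_3,\ldots$. Then
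$$M_{N+1}-M_N'=\xi_1+\max(-M_N',0).$$
By stationarity, the left side has expectation $EM_{N+1}-EM_N\ge0$. The last term on the right is at most $|\xi_2|$. If $M_N\to\infty$ almost surely, then so does $M_N'$, and dominated convergence gives $E\xi_1\ge0$, contrary to the choice of $c$. The invariant event $\{M_N\to\infty\}$ therefore has probability zero, and $\limsup N^{-1}\sum_{r=1}^N g(X_r)\le c$ almost surely. Let $c$ decrease to $\int g\,dP$, and apply the same argument to $-g$. $\diamondsuit$

**Proof of Theorems 3, 4 and 5.** Each summand is a nonnegative, real-valued function of the state. By Theorem 2 and Lemma 2, we need only show that its posterior mean is the stated limit and is finite.

For Theorem 3, use (1) with $i=n+1$, and then (2) for $n+1$ observations:
$$\int p(y_0|\pi,m,\tau)\,dP=\frac{p(D_n,y_0)}{p(D_n)}=p(y_0|D_n)\le\frac{b_{n+1}}{p(D_n)}.$$
For Theorem 4, multiplying $p(\tau_0|\pi,m)$ by the marginal posterior density of $(\pi,m)$ gives (5) evaluated at $\tau_0$. Hence, by (4) and (2),
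$$\int p(\tau_0|\pi,m)\,dP=\iint p(\pi,m,\tau_0|D_n)\,\lambda(d\pi)\,dm=p(\tau_0|D_n)\le\frac{b_n\,p(\tau_0)}{p(D_n)}.$$
Interchanging $m$ and $\tau$ proves Theorem 5. $\diamondsuit$

## REFERENCES

Asmussen, S., and Glynn, P.W. (2011), "A New Proof of Convergence of MCMC via the Ergodic Theorem," *Statistics and Probability Letters*, 81, 1482-1485.

Blackwell, D., and MacQueen, J.B. (1973), "Ferguson Distributions via Pólya Urn Schemes," *The Annals of Statistics*, 1, 353-355.

Derriennic, Y. (1976), "Lois 'zéro ou deux' pour les processus de Markov. Applications aux marches aléatoires," *Annales de l'Institut Henri Poincaré*, Sec. B, 12, 111-129.

Escobar, M.D., and West, M. (1995), "Bayesian Density Estimation and Inference Using Mixtures," *Journal of the American Statistical Association*, 90, 577-588.

Forré, P. (2026), "A Direct Route to Markov Chain Convergence via Asymptotic Equivalence with the Target," arXiv:2608.03353.

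Garsia, A.M. (1965), "A Simple Proof of E. Hopf's Maximal Ergodic Theorem," *Journal of Mathematics and Mechanics*, 14, 381-382.

Katok, A., and Hasselblatt, B. (1995), *Introduction to the Modern Theory of Dynamical Systems*, Cambridge: Cambridge University Press.

Kulik, A., and Scheutzow, M. (2015), "A Coupling Approach to Doob's Theorem," *Rendiconti Lincei, Matematica e Applicazioni*, 26, 83-92.

Meyn, S.P., and Tweedie, R.L. (1993), *Markov Chains and Stochastic Stability*, London: Springer-Verlag.

Nummelin, E. (1984), *General Irreducible Markov Chains and Non-negative Operators*, Cambridge: Cambridge University Press.

Petrone, S., Roberts, G.O., and Rosenthal, J.S. (1998), "A Note on Convergence Rates of Gibbs Sampling for Nonparametric Mixtures," preprint.

Roberts, G.O., and Rosenthal, J.S. (2004), "General State Space Markov Chains and MCMC Algorithms," *Probability Surveys*, 1, 20-71.

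Tierney, L. (1994), "Markov Chains for Exploring Posterior Distributions," *The Annals of Statistics*, 22, 1701-1728.
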